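# A Helly Theorem for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Sosa solve an equilibrium problem in $\mathbb{R}^n$ by looking for a common point of an infinite family of convex sets, i.e. a Minty solution. We ask how many of these sets must be examined together, and bound this number through the topological dimension of the set $S$ of equilibria, independently of $n$. If the feasible set is compact and every $\dim S+2$ of the sets meet, then all of them meet. Thus, in a finite game with finitely many Nash equilibria, the Minty condition fails only if two of the sets are disjoint. If Minty solutions exist and the other equilibria form a set of dimension at most $k$, where $k\ge 0$, then the distance to the Minty solutions is the supremum of the distances to intersections of $k+1$ sets. Neither result requires monotonicity, and bimatrix games show that both are sharp. For $k=0$ we deduce that the remotest set algorithm of Iusem and Sosa, with tolerances at most $\delta/2$, comes within distance $\delta\le 1$ of the Minty solutions in $O(1+d_0^2+\log(1/\delta))$ iterations, where $d_0$ is the initial distance and the constant depends only on the relaxation parameters. Their most violated constraint algorithm can be sublinear on a monotone linear problem.

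**Keywords:** Equilibrium Problems, Convex Feasibility Problems, Helly's Theorem, Minty Condition, Projection Methods.

## 1 Introduction

Let $K\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb{R}$. The *Equilibrium Problem* of [4] reads

$$EP:\ \text{Find } x\in K \text{ with } f(x,y)\ge 0 \text{ for every } y\in K.$$

The following assumptions are in force throughout.

P1. $f(x,x)=0$ for every $x\in K$.

P2. $f(x,\cdot)$ is convex and continuous for every $x\in K$.

P3. $f(\cdot,y)$ is upper semicontinuous for every $y\in K$.

Two instances will be used below.

**Examples**

**a) Variational inequalities:** Let $T$ be an upper semicontinuous point-to-set mapping on $K$ with nonempty compact convex values in $\mathbb{R}^n$, and put $f(x,y)=\max_{u\in T(x)}\langle u,y-x\rangle$.

**b) Finite games:** Let $K$ be the set of mixed strategy profiles and $c_i$ the expected loss of player $i$. Put $f(x,y)=\sum_i[c_i(y_i,x_{-i})-c_i(x)]$. The solutions of EP are the Nash equilibria.

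For $y\in K$ let $L(y)=\{x\in K: f(y,x)\le 0\}$, a closed convex set which contains $y$. Iusem and Sosa [12] approach EP through the Convex Feasibility Problem

$$CFP:\ \text{Find a point of } Y:=\bigcap_{y\in K}L(y).$$

The points of $Y$ are called *Minty solutions*, and the requirement $Y\neq\emptyset$ is the *Minty condition*. If $S$ denotes the solution set of EP, then $Y\subset S$ ([12, Theorem 2.1], whose proof uses only P1–P3). Equality holds when $f$ is pseudomonotone, i.e. when $f(x,y)\ge0$ implies $f(y,x)\le 0$.

The thesis of [12] is that P1 makes CFP better behaved than an arbitrary feasibility problem. We ask whether this shows in the most basic invariant of a family of convex sets, its Helly number. Given a nonempty compact convex set $C\subset K\setminus Y$, let

$$h(C)=\text{the least number of sets } L(y) \text{ whose intersection misses } C.$$

If $K$ is compact and $Y$ is empty, $h(K)$ is the size of the smallest inconsistent subsystem of CFP. If $C$ ranges over the intersections of $K$ with balls, $h(C)$ tells how many constraints are needed to measure the distance to $Y$. Helly's theorem gives $h(C)\le n+1$. Writing $\dim$ for covering dimension, we will prove the following.

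a) It always holds that $h(C)\le\dim(S\cap C)+2$.

b) If $Y\neq\emptyset$ and $\dim(S\setminus Y)\le k$, with $k\ge0$, then $h(C)\le k+1$. In particular, if $Y\ne\emptyset$ and $S\setminus Y$ is at most countable, then

$$d(x,Y)=\sup_{y\in K}d(x,L(y))\quad\text{for all } x\in\mathbb{R}^n. \tag{1}$$

c) Neither bound can be lowered, for any value of the dimension, even for bimatrix games.

For example, suppose that a finite game has finitely many equilibria, none of them in $Y$. Each equilibrium violates some constraint, and there may be a great many equilibria. By (a), two constraints suffice to exclude all of them, and every other strategy profile as well.

We comment next on earlier work. The finite intersection property of the sets $L(y)$ was related to generalized monotonicity by John [13] and Lassonde [14]. Certificates for $Y=\emptyset$, in the form of a convex combination of constraints which is positive on $K$, were computed by Anagnostides, Farina, Sandholm and Zhang [2]. Soleymani, Farina and Jaillet [17, Theorem 16] treat point-to-set operators and obtain certificates with at most $n+2$ terms. For Example (a) on a compact set, our result gives certificates of the same kind with $\dim S+2$ terms. Unlike [2] and [17], we prove existence only, and make no claim on the cost of finding them. We know of no earlier bound in terms of $\dim S$.

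Some special cases are not new. For $S\cap C=\emptyset$, statement (a) says that a compact convex set which meets every $L(y)$ contains an equilibrium. This is a variant of the existence theorems under coercivity in [1] and [4]. For maximal monotone operators, (1) follows by applying to the inverse operator the regularity property of Verona and Verona [18], which extends the least slope formula of Simons [16]. Statement (b) dispenses with monotonicity, and allows equilibria which are not Minty solutions.

Formula (1) says that CFP is linearly regular with constant one. Regularity of this type is normally a hypothesis under which convergence rates are derived; see [3] for feasibility problems and [15] for EP. Here it is a conclusion, and it yields problem-independent iteration bounds for Algorithm 4 of [12], which projects onto an approximately remotest set. The nearest bound of this nature that we know is the finite termination of the ball-proximal method for convex minimization [10, Theorem 8.1]. By comparison, the recent method of [6], which selects an approximately most violated constraint, has a best-iterate distance bound of order $m^{-1/4}$ after $m$ steps, under strong monotonicity.

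Section 2 contains the tools. Statement (a) is proved in Section 3, and statements (b) and (c) in Section 4. In Section 5 we compare the two control strategies of [12].

## 2 Preliminaries

We denote closed balls by $B(x,r)$, the orthogonal projection onto $A$ by $P_A$, and the distance to $A$ by $d(\cdot,A)$, with $d(x,\emptyset)=+\infty$. The set $Y$ is closed and convex by P2, and $S$ is closed by P3.

The inequality $\dim Z\le k$ means that every finite open cover of $Z$ has a finite open refinement in which no point lies in more than $k+1$ members; $\dim\emptyset=-1$. For subsets of $\mathbb{R}^n$, dimension is monotone under inclusion, countable sets have dimension at most $0$, and polyhedra have their usual dimension [7]. We need two classical results.

**Lemma 2.1.** *(Fan [9]) If $Q$ is nonempty, compact and convex, and $F:Q\times Q\to\mathbb{R}$ satisfies P1–P3, then there is $y\in Q$ with $F(y,z)\ge0$ for all $z\in Q$.*

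**Lemma 2.2.** *([7], Theorems 1.5.13 and 1.7.7) Let $Z\subset Q\subset\mathbb{R}^n$ with $\dim Z\le k$, where $k\ge0$, and let $A,A'$ be disjoint closed subsets of $Q$. There are disjoint sets $V\supset A$ and $V'\supset A'$, open in $Q$, such that $\dim(Z\setminus(V\cup V'))\le k-1$.*

The next lemma assigns violated constraints to the points of a compact set, with an overlap controlled by its dimension.

**Lemma 2.3.** *Let $Z\subset K\setminus Y$ be compact with $\dim Z\le k$, and let $W\subset K$ satisfy $\bigcap_{w\in W}L(w)=Y$. There are $w_1,\dots,w_N\in W$ and continuous functions $\phi_1,\dots,\phi_N:K\to[0,1]$ such that*

*i) $f(w_i,x)>0$ whenever $\phi_i(x)>0$,*

*ii) at each point of $Z$ some $\phi_i$ is positive,*

*iii) at each point of $K$ at most $k+1$ of the $\phi_i$ are positive.*

**Proof**: If $Z=\emptyset$ take $N=0$. Otherwise, the sets $K\setminus L(w)$, $w\in W$, are open in $K$ and cover $Z$. By compactness and the definition of dimension, $Z$ is covered by relatively open subsets $V_1,\dots,V_N$, with $V_i\cap L(w_i)=\emptyset$ for some $w_i\in W$, and with no point in more than $k+1$ of them. Define

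$$U_i=\{x\in K\setminus L(w_i): d(x,Z)<d(x,Z\setminus V_i)\}.$$

Then $U_i$ is open in $K$ and contains $V_i$. If $x\in U_i$, every point of $Z$ nearest to $x$ belongs to $V_i$. Hence no point of $K$ lies in more than $k+1$ of the $U_i$. The function $\phi_i=\min\{1,d(\cdot,K\setminus U_i)\}$ is positive exactly on $U_i$, and (i)–(iii) follow. □

For $Q\subset K$, let $S(Q)=\{x\in Q: f(x,z)\ge0 \text{ for all } z\in Q\}$. The following lemma is the main step. It shows that a family of constraints which excludes the equilibria can be turned, with the help of a single further constraint of CFP, into one inequality which excludes everything. The device of gluing local data with continuous weights before applying a fixed point argument goes back at least to Browder [5].

**Lemma 2.4.** *Let $Q\subset K$ be nonempty, compact and convex. Consider finitely many pairs $(\phi_i,g_i)$, where $\phi_i:Q\to[0,\infty)$ is continuous and $g_i:K\to\mathbb{R}$ is continuous and convex. Assume that*

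*C1) $g_i(x)>0$ whenever $\phi_i(x)>0$,*

*C2) at each point of $S(Q)$ some $\phi_i$ is positive.*

*Then there is $y_0\in Q$ such that the convex function $\Phi=f(y_0,\cdot)+\sum_i\phi_i(y_0)g_i$ satisfies*

$$\Phi(z)\ge\Phi(y_0)>0\quad\text{for all } z\in Q. \tag{2}$$

**Proof**: The function

$$F(y,z)=f(y,z)+\sum_i\phi_i(y)[g_i(z)-g_i(y)]$$

satisfies P1–P3 on $Q\times Q$. Let $y_0$ be given by Lemma 2.1. By P1, $F(y_0,z)=\Phi(z)-\Phi(y_0)$, which gives the first inequality in (2). If all the $\phi_i(y_0)$ vanished, we would have $F(y_0,\cdot)=f(y_0,\cdot)$ and so $y_0\in S(Q)$, contradicting C2. Therefore $\Phi(y_0)=\sum_i\phi_i(y_0)g_i(y_0)>0$ by C1. □

We will apply Lemma 2.4 to the compact convex sets $C_r=\{z\in K: d(z,C)\le r\}$, where $C\subset K$ is nonempty, compact and convex, and $r>0$. If a convex function on $K$ attains its minimum over $C_r$ at a point $x$ with $d(x,C)<r$, then $x$ is a local minimizer, and hence a minimizer over $K$. Applying this to $f(x,\cdot)$, as in the proof of [12, Theorem 3.2], we get

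$$\{x\in S(C_r): d(x,C)<r\}\subset S. \tag{3}$$

## 3 A Helly theorem for EP

In this section $Y$ may be empty.

**Theorem 3.1.** *Let $C\subset K\setminus Y$ be nonempty, compact and convex, let $k=\dim(S\cap C)$, and let $r>0$. There are $y_0\in C_r$, $y_1,\dots,y_{k+1}\in K$ and $t_1,\dots,t_{k+1}\ge0$ such that*

$$f(y_0,z)+\sum_{i=1}^{k+1}t_if(y_i,z)>0\quad\text{for all } z\in C. \tag{4}$$

*In particular $h(C)\le k+2$. The points $y_1,\dots,y_{k+1}$ can be taken in any set $W\subset K$ with $\bigcap_{w\in W}L(w)=Y$.*

**Proof**: Apply Lemma 2.3 to $Z=S\cap C$ and put $g_i=f(w_i,\cdot)$ for $1\le i\le N$. Add the pair $\phi_0=g_0=d(\cdot,C)$, and let $Q=C_r$. Condition C1 is clear. For C2, take $x\in S(Q)$. If $x\notin C$, then $\phi_0(x)>0$. If $x\in C$, then $x\in Z$ by (3), so that $\phi_i(x)>0$ for some $i\ge1$.

Let $y_0$ be given by Lemma 2.4. Since $g_0$ vanishes on $C$, we have

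$$f(y_0,z)+\sum_{i=1}^N\phi_i(y_0)f(w_i,z)>0\quad\text{for all } z\in C.$$

At most $k+1$ of the coefficients in this sum are nonzero, which gives (4). The left hand side of (4) is nonpositive on $L(y_0)\cap\dots\cap L(y_{k+1})$, so this intersection misses $C$. □

**Corollary 3.2.** *If $K$ is compact, then CFP has a solution if and only if every $\dim S+2$ of the sets $L(y)$ have a common point.*

**Proof**: Necessity is obvious. If $Y=\emptyset$, apply Theorem 3.1 with $C=K$. □

We remark that $n$ played no role in the proof of Corollary 3.2. The same proof works for a norm compact convex set in a Banach space, provided that $\dim S$ is finite.

In our two examples, it is typically enough to look at pairs of sets.

**Corollary 3.3.**

*i) In a finite game with finitely many Nash equilibria, either $Y\ne\emptyset$, or there are a mixed profile $y$ and a pure profile $a$ with $L(y)\cap L(a)=\emptyset$.*

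*ii) Let $K$ be compact and $T:K\to\mathbb{R}^n$ Lipschitz continuous. For almost every $b\in\mathbb{R}^n$, the problem with $f(x,y)=\langle T(x)-b,y-x\rangle$ has finitely many solutions, and either $Y\neq\emptyset$ or two of the sets $L(y)$ are disjoint.*

**Proof**: i) The number $f(y,z)$ is the expectation of $f(a,z)$ when the pure profile $a$ is drawn according to $y$. Hence Theorem 3.1 applies with $W$ equal to the set of pure profiles. If $Y=\emptyset$, take $C=K$.

ii) Let $H(w)=T(P_K(w))+w-P_K(w)$. If $x$ is a solution, then $w=x+b-T(x)$ satisfies $P_K(w)=x$ and $H(w)=b$. So it suffices to show that $H^{-1}(b)$ is finite for almost every $b$. Since $H$ is Lipschitz, the area formula [8, Section 3.3] gives, for each positive integer $j$,

$$\int_{\mathbb{R}^n}\#\big(H^{-1}(b)\cap B(0,j)\big)\,db=\int_{B(0,j)}|\det H'(w)|\,dw<\infty.$$

Thus, for almost every $b$, the set $H^{-1}(b)$ has finitely many points in each ball. It is also bounded, because $H(w)-w$ is bounded. The conclusion follows from Corollary 3.2. □

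For given sets of players and actions, the hypothesis of item (i) holds for almost all loss tables [11].

The construction is also quantitative. For $\delta>0$, let $S_\delta=\{x\in K: f(x,z)\ge-\delta \text{ for all } z\in K\}$ be the set of approximate equilibria. When $S_\delta$ splits into clusters, each excluded by one constraint, two constraints give a certificate whose margin depends neither on $n$ nor on the number of clusters.

**Proposition 3.4.** *Let $K$ be compact, let $M,\delta,\eta>0$, and assume that $f\le M$. Suppose that $S_\delta$ is the union of pairwise disjoint compact sets $Z_1,\dots,Z_N$, and that $f(w_i,\cdot)\ge\eta$ on $Z_i$ for some $w_i\in K$. Put $\tau=\delta/(M+\delta)$. Then there are $y_0\in K$ and an index $i$ such that*

$$(1-\tau)f(y_0,z)+\tau f(w_i,z)\ge\tau\eta\quad\text{for all } z\in K.$$

**Proof**: Put $g_i=f(w_i,\cdot)$. Choose continuous functions $\phi_i:K\to[0,\delta/M]$ with pairwise disjoint supports, such that $\phi_i=\delta/M$ on $Z_i$ and $\phi_i=0$ on $L(w_i)$. Lemma 2.4 with $Q=K$ gives $y_0$ such that

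$$f(y_0,z)>-\sum_i\phi_i(y_0)g_i(z)\ge-\delta\quad\text{for all } z\in K.$$

Hence $y_0\in Z_i$ for some $i$, and (2) yields $f(y_0,z)+(\delta/M)f(w_i,z)\ge\eta\delta/M$. Divide by $1+\delta/M$. □

In Example (a), with $C=K$ compact and $t_0=1$, the minimax theorem applied to (4) produces $u_i\in T(y_i)$ with $\min_{z\in K}\sum_{i=0}^{k+1}t_i\langle u_i,z-y_i\rangle>0$. After normalizing the weights, this is a certificate in the sense of [17], supported on at most $\dim S+2$ points of the graph of $T$.

## 4 A distance formula for CFP

When CFP has solutions, the bound can be expressed through the equilibria which are not Minty solutions, and one set can be saved. The reason is that constraints have to be assigned only on a set which separates $C$ from $Y$.

**Theorem 4.1.** *Assume that $Y\neq\emptyset$ and $\dim(S\setminus Y)\le k$, where $k\ge0$. Let $C\subset K\setminus Y$ be nonempty, compact and convex, and let $r>0$. There are $y_0\in C_r$, $y_1,\dots,y_k\in K$ and $t_1,\dots,t_k\ge0$ such that*

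$$f(y_0,z)+\sum_{i=1}^{k}t_if(y_i,z)>0\quad\text{for all } z\in C. \tag{5}$$

*In particular $h(C)\le k+1$.*

**Proof**: Decreasing $r$, we may assume that $Q=C_r$ misses $Y$. Let $Z=S\cap Q$ and $E=\{z\in K: d(z,C)=r\}$, which may be empty. Then $\dim Z\le k$. By Lemma 2.2 there are disjoint sets $V\supset C$ and $V'\supset E$, open in $Q$, such that the compact set $Z'=Z\setminus(V\cup V')$ has dimension at most $k-1$.

Lemma 2.3, applied to $Z'$ with $W=K$, provides pairs $(\phi_i,f(w_i,\cdot))$ with at most $k$ of the $\phi_i$ positive at any point. Choose continuous functions $\psi,\psi':Q\to[0,1]$ which are positive exactly on $V$ and on $V'$ respectively, and add the two pairs

$$(\psi,\ d(\cdot,Y)),\qquad(\psi',\ d(\cdot,C)).$$

Condition C1 holds because $Q\cap Y=\emptyset$ and $V'\cap C=\emptyset$. Condition C2 holds because, by (3), $S(Q)\subset Z\cup E\subset Z'\cup V\cup V'$. By Lemma 2.4 there is $y_0\in Q$ such that

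$$\Phi=f(y_0,\cdot)+\sum_i\phi_i(y_0)f(w_i,\cdot)+\psi(y_0)\,d(\cdot,Y)+\psi'(y_0)\,d(\cdot,C) \tag{6}$$

attains at $y_0$ a positive minimum over $Q$.

We claim that $y_0\notin V$. Otherwise $y_0\notin V'$, so that $\psi'(y_0)=0$ and $d(y_0,C)<r$. By the second fact, $y_0$ minimizes $\Phi$ over $K$, and so $\Phi>0$ on $K$. By the first, every term in (6) is nonpositive on $Y$. This contradicts $Y\ne\emptyset$, and the claim holds.

Thus $\psi(y_0)=0$, and the last two terms in (6) vanish on $C$. At most $k$ of the $\phi_i(y_0)$ are nonzero, and (5) follows. □

**Corollary 4.2.** *If $Y\neq\emptyset$ and $\dim(S\setminus Y)\le k$, where $k\ge0$, then for every $x\in\mathbb{R}^n$*

$$d(x,Y)=\sup_{y_0,\dots,y_k\in K}d\big(x,L(y_0)\cap\dots\cap L(y_k)\big). \tag{7}$$

**Proof**: Each intersection contains $Y$, so the supremum is at most $d(x,Y)$. If $0\le t<d(x,Y)$, then some intersection of $k+1$ sets misses $C=K\cap B(x,t)$. This follows from Theorem 4.1 when $C\ne\emptyset$, and is trivial otherwise. Hence the supremum is at least $t$. □

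In particular, (1) holds for every solvable pseudomonotone problem, and for every problem with a Minty solution and finitely many equilibria.

We show now that the numbers $k+2$ and $k+1$ are optimal. For Theorem 4.1 with $k=0$ there is nothing to prove.

**Proposition 4.3.** *Let $p\ge1$.*

*i) There is a bimatrix game with $Y=\emptyset$, $\dim S=p-1$ and $h(K)=p+1$.*

*ii) There is a bimatrix game with $Y\ne\emptyset$ and $\dim(S\setminus Y)=p$, in which $h(C)=p+1$ for some $C$, and in which (7) fails for intersections of only $p$ sets.*

**Proof**: In both games the column player has the actions $0,1,\dots,p$, and the row player has the actions $0,1,\dots,p$ and $1',\dots,p'$. In the second game the row player has a further action $*$. The losses are as follows, for $0\le j\le p$ and $1\le i\le p$.

- Row action $j$ loses $1$ against column action $j$, and $0$ otherwise.
- Row action $i'$ loses $0$ against column action $i$, and $2$ otherwise.
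- Column action $i$ loses $0$ against row action $i'$, and $1$ otherwise.
- Column action $0$ and row action $*$ always lose $0$.

For a mixed profile $y$, let $w_j$ be the probability of column action $j$, $v_i$ the probability of row action $i'$, and $\ell(y)\ge0$ the sum of the two expected losses. Let $z^j$ be the pure profile $(j,0)$, and $z^*=(*,0)$. Then $f(y,z^j)=w_j-\ell(y)$, and for $1\le i\le p$,

$$\ell(y)\ge v_i(1-w_i)+(1-v_i)w_i\ge\min\{w_i,1-w_i\}. \tag{8}$$

Suppose that $w_i>\ell(y)$ and $w_j>\ell(y)$ for distinct indices $i,j$, say with $i\ge1$. Then also $1-w_i\ge w_j>\ell(y)$, contradicting (8). So each $L(y)$ omits at most one of the points $z^0,\dots,z^p$. Consequently,

$$\text{any } p \text{ of the sets } L(y) \text{ have one of } z^0,\dots,z^p \text{ in common.} \tag{9}$$

We determine the equilibria. If $w_i>0$ at an equilibrium for some $i\ge1$, then column action $i$ must lose $0$, so that $v_i=1$. The column player then uses only the actions $0$ and $i$. Since row action $i'$ is at least as good as row action $0$, we have $2w_0\le w_0$, and so $w_i=1$. This gives the pure profiles $e^i=(i',i)$, which are equilibria because both losses vanish. If instead $w_0=1$, the best responses of the row player are $1,\dots,p$, together with $*$ in the second game. Therefore $S$ consists of $e^1,\dots,e^p$ and a simplex $\Delta$, where $\Delta=\mathrm{co}\{z^1,\dots,z^p\}$ in the first game and $\Delta=\mathrm{co}\{z^1,\dots,z^p,z^*\}$ in the second.

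Recall that $Y\subset S$. We have $f(z^1,e^i)=3$, so that $e^i\notin Y$. For $z\in\Delta$, the number $f(e^i,z)$ is the weight of $z^i$ in $z$. Hence $Y=\emptyset$ in the first game, and (i) follows from (9) and Theorem 3.1.

In the second game the same computation gives $Y\subset\{z^*\}$, and equality holds because $f(y,z^*)=-\ell(y)\le0$. Thus $\dim(S\setminus Y)=p$. For $C=\mathrm{co}\{z^0,\dots,z^p\}$ we get $h(C)=p+1$ from (9) and Theorem 4.1. Finally, the barycenter $x$ of $C$ satisfies $\|x-z^j\|^2=p/(p+1)$ for all $j$, while $d(x,Y)^2=(p+2)/(p+1)$. In view of (9), this proves the last assertion. □

## 5 The two control strategies for EP

We recall Algorithms 1 and 4 of [12]. Both use a constant $\alpha\in(0,1)$, relaxation parameters $\lambda_m\in[\alpha,2-\alpha]$, and tolerances $\varepsilon_m\ge0$ which tend to $0$.

**Initial step:** Take $x^0\in K$.

**Iterative step:**

a) Put $\rho_m=\max_{j\le m}\|x^j\|$ and $K_m=K\cap B(0,\rho_m+1)$.

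b) Select $y^m\in K_m$ which maximizes over $y\in K_m$, up to an error $\varepsilon_m$, the violation $f(y,x^m)$ (**Algorithm 1**), or the distance $d(x^m,L(y))$ (**Algorithm 4**).

c) Put $x^{m+1}=x^m+\lambda_m(P_{L(y^m)}(x^m)-x^m)$.

In Algorithm 4 the supremum is finite because $y\in L(y)$, so step (b) can be performed whenever $\varepsilon_m>0$. We write $[t]_+=\max\{t,0\}$.

**Theorem 5.1.** *Assume that $Y\ne\emptyset$. Let $\{x^m\}$ be generated by Algorithm 4, and put $d_m=d(x^m,Y)$ and $\gamma=\alpha(2-\alpha)$. Then*

*i) $\sum_{m=0}^\infty\big[\min\{1,d(x^m,S)\}-\varepsilon_m\big]_+^2\le d_0^2/\gamma$.*

*Assume in addition that $\dim(S\setminus Y)\le0$, and let $\delta\in(0,1]$. Then*

*ii) $\{x^m\}$ converges to some $x^*\in Y$, and $\|x^m-x^*\|\le2d_m$;*

*iii) if $\varepsilon_m\le\delta/2$ for all $m$, then $d_m\le\delta$ for $m\ge\lceil4d_0^2/\gamma\rceil+\lceil(8/\gamma)\ln(1/\delta)\rceil$;*

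*iv) if $\lambda_m=1$ and $\varepsilon_m\le\delta^2/2$ for all $m$, then $d_m\le\delta$ for $m\ge\lceil4d_0^2\rceil+1$.*

**Proof**: Since $Y\subset L(y^m)$, the usual inequality for relaxed projections gives, for every $\bar x\in Y$,

$$\|x^{m+1}-\bar x\|^2\le\|x^m-\bar x\|^2-\lambda_m(2-\lambda_m)\,d(x^m,L(y^m))^2. \tag{10}$$

Here $\lambda_m(2-\lambda_m)\ge\gamma$. Let $\theta_m=\sup_{y\in K_m}d(x^m,L(y))$, so that $d(x^m,L(y^m))\ge[\theta_m-\varepsilon_m]_+$.

i) Let $0\le t<\min\{1,d(x^m,S)\}$ and $C=K\cap B(x^m,t)$. If $C$ is empty, then $\theta_m\ge t$, since $x^0\in K_m$ and $L(x^0)\subset K$. Otherwise, Theorem 3.1 with $k=-1$ and $r=1-t$ gives $y_0\in K\cap B(x^m,1)\subset K_m$ such that $L(y_0)$ misses $C$, and again $\theta_m\ge t$. Hence $\theta_m\ge\min\{1,d(x^m,S)\}$. Now sum (10) with $\bar x=P_Y(x^0)$.

ii) The same argument, with Theorem 4.1 for $k=0$ in place of Theorem 3.1, gives $\theta_m\ge\min\{1,d_m\}$. Taking $\bar x=P_Y(x^m)$ in (10), we obtain

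$$d_{m+1}^2\le d_m^2-\lambda_m(2-\lambda_m)\big[\min\{1,d_m\}-\varepsilon_m\big]_+^2. \tag{11}$$

So $\{d_m\}$ is nonincreasing, and its limit is $0$ because $\varepsilon_m\to0$. By (10), all the $x^l$ with $l\ge m$ lie in $B(P_Y(x^m),d_m)$. Hence $\{x^m\}$ is a Cauchy sequence, and (ii) follows.

iii) While $d_m>1$, (11) decreases $d_m^2$ by at least $\gamma/4$. Therefore $d_m\le1$ for $m\ge\lceil4d_0^2/\gamma\rceil$. While $\delta<d_m\le1$ we have $\varepsilon_m\le d_m/2$, so that $d_{m+1}^2\le(1-\gamma/4)d_m^2$ and $d_{m+1}\le e^{-\gamma/8}d_m$. The bound follows.

iv) As in (iii), $d_m\le1$ for $m\ge\lceil4d_0^2\rceil$. For such $m$, (11) gives $d_{m+1}^2\le d_m^2-[d_m-\varepsilon_m]_+^2\le2\varepsilon_md_m\le\delta^2$. □

These bounds are on distances, and involve neither $n$ nor any Lipschitz or error bound constant. They count iterations only. Step (b) is a global optimization problem, whose cost is not estimated here.

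Algorithm 1 is the one favored in [12], on account of its simpler step (b). It admits no comparable bounds, as the next example shows. The example also confirms the suspicion, expressed at the end of Section 3 of [12], that the radii $\rho_m$ of Algorithm 1 cannot be replaced by $\rho_m=m$.

**Proposition 5.2.** *Let $K=\mathbb{R}^3$, $T(x)=(-x_2,x_1,x_3)$ and $f(x,y)=\langle T(x),y-x\rangle$, so that $T$ is monotone and $S=Y=\{0\}$. Run Algorithm 1 from $x^0=(1/4,0,1)$ with $\lambda_m=1$ and $\varepsilon_m=0$.*

*i) For all $m$, $\|x^m\|\ge(1+3m)^{-1/2}$.*

*ii) If step (a) uses $\rho_m=m$, then $\{x^m\}$ converges to a point $(0,0,b)$ with $b\ge3/(2\pi)$, which does not solve EP.*

**Proof**: Consider one step from $x=(a,0,b)$, with $a,b>0$, in which the maximization is over $B(0,R)$. We have $f(y,x)=-ay_2+y_3(b-y_3)$. The unique maximizer is $y=(0,-s,q)$, where $s=\sqrt{R^2-q^2}$ and $q$ maximizes the strictly concave function $a\sqrt{R^2-q^2}+q(b-q)$. Thus $0<q<R$ and $aq=s(b-2q)$; in particular $q<b/2$.

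The maximum value $G=as+q(b-q)$ satisfies $0<G\le aR+b^2/4$. Since $T(y)=(s,0,q)$ has norm $R$, the projection of $x$ onto the halfspace $L(y)$ is $(a^+,0,b^+)$, with

$$a^+=a-\frac{Gs}{R^2}=\frac{aq^2-sq(b-q)}{R^2}=-\frac{sq^2}{R^2},\qquad b^+=b-\frac{Gq}{R^2}.$$

The case $a<0$ is symmetric. In both cases,

$$0<|a^+|\le\frac{b^2}{4R},\qquad b>b^+\ge b\left(1-\frac{|a|}{2R}-\frac{b^2}{8R^2}\right). \tag{12}$$

In both items, $R_m=\rho_m+1$ is nondecreasing and at least $1$. Put $b_{-1}=R_{-1}=1$. By induction, (12) shows that $x^m=(a_m,0,b_m)$, with $0<b_m\le b_{m-1}\le1$, $0<|a_m|\le b_{m-1}^2/(4R_{m-1})$, and

$$\frac{b_{m+1}}{b_m}\ge1-\frac{b_{m-1}^2}{4R_{m-1}^2}\ge\frac34. \tag{13}$$

i) By (13), $b_{m-1}\le\frac43b_m$, and then $b_{m+1}\ge b_m(1-\frac49b_m^2)$. Since $(1-t)^{-2}\le1+6t$ for $0\le t\le1/2$, we get $b_{m+1}^{-2}\le b_m^{-2}+3$. Hence $b_m\ge(1+3m)^{-1/2}$.

ii) Now $R_m=m+1$, so that $a_m\to0$. The sequence $\{b_m\}$ decreases, and (13) together with Wallis' product gives

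$$b_m\ge\frac34\prod_{j=1}^\infty\left(1-\frac1{4j^2}\right)=\frac3{2\pi}.\qquad\square$$

Algorithm 4 does not have this sensitivity to the radii. The proof of (11) uses them only through the inclusion $K\cap B(x^m,1)\subset K_m$. Since $\{x^m\}$ is bounded by (10), this inclusion holds for all large $m$ whenever $\rho_m\to\infty$. Hence Theorem 5.1(ii) remains valid for any radii $\rho_m\ge\|x^0\|$ which tend to infinity.
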